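\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ltl}{\textsc{ltl}}
\newcommand{\ltol}{\textsc{ltol}}
\newcommand{\rcp}{\textsc{ReCiPe}}
\newcommand{\pspace}{\textsc{pspace}}
\newcommand{\CV}{\mathit{CV}}
\newcommand{\CH}{\mathit{CH}}
\newcommand{\cv}{\mathit{cv}}
\newcommand{\ch}{\mathit{ch}}
\newcommand{\Sys}{\mathit{Sys}}
\newcommand{\dat}{\mathbf{d}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\R}{\mathbin{\mathcal{R}}}
\newcommand{\some}{{\bullet^{\exists}}}
\newcommand{\every}{{\bullet^{\forall}}}
\newcommand{\tv}[1]{\llbracket #1\rrbracket}

\title{A Short Proof of the Automata Translation\\
and the PSPACE Bounds for LTOL}
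\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic \ltol{} extends \ltl{} with statements about messages and their
intended receivers. We give a short, self-contained proof that every \ltol{}
formula has an equivalent alternating B\"uchi automaton with linearly many
states. The same argument yields a nondeterministic automaton. We then observe
that a letter of this automaton, although exponentially long, can be processed
in one pass using linear space. This reproves that satisfiability and model
checking are \pspace-complete in the whole input, common variables included,
for finite-state \rcp{} systems given by propositional assertions. No change of
alphabet and no separate decision procedure for observations is needed.
\end{abstract}

\noindent\textbf{Keywords:} Verification of Multi-Agent Systems, Temporal
Logic, Automata on Infinite Words

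\section{Introduction}

In a reconfigurable multi-agent system, the audience of a message depends on
the current states of the agents. Abd Alrahman, Perelli and
Piterman~\cite{APP20} model such systems in \rcp{}, where a message carries a
predicate that selects its receivers by the values of their \emph{common
variables}. They specify them in \ltol{}, a temporal logic that can inspect
these predicates. Their main theorem translates \ltol{} into alternating
B\"uchi automata. Using the alternation removal of Miyano and
Hayashi~\cite{MH84}, they conclude that satisfiability and model checking need
space exponential in the number of common variables and polynomial in
everything else.

The exponential is the cost of writing down one letter, since a predicate is an
arbitrary set of assignments. Abd Alrahman and Piterman~\cite{AP21} later
reduced both bounds to \pspace. They build a new automaton, whose letters are
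sets of observation descriptors and stand for sets of messages. They must then
relate its words to computations, decide whether a letter is realised by any
message, and decide whether a message of the system matches a letter.

We prove the translation and the improved bounds together, and keep the original
alphabet. The proof has two steps. First, one cycle of three implications links
the truth of a formula, the existence of a \emph{certificate}, and acceptance
by the alternating automaton. A certificate is essentially a run of a
nondeterministic automaton, so alternation removal is not needed. Second, the
decision procedure never writes down a letter. It goes through the predicate
one assignment at a time and keeps at most one bit for each symbol of the
formula.

The second step is the main simplification. It replaces the new alphabet and
both of its auxiliary problems by one short lemma, which serves satisfiability
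and model checking alike. It also makes the normal form and the dualisation of
descriptors in~\cite{APP20} unnecessary. The transition function in the first
step is the classical one; we credit its sources in Section~\ref{sec:conc}.

The translation (Theorem~\ref{thm:main}) holds for all \ltol{} formulas, and its
proof cites no other result. The upper bounds (Theorems~\ref{thm:sat}
and~\ref{thm:mc}) cite only Savitch's theorem. As in~\cite{APP20}, finite
domains are encoded by Boolean variables, and we take the assertions that define
a system to be propositional formulas.

\section{An informal overview}

Consider the manufacturing scenario of~\cite{APP20}, where a product line
recruits robots. Let the common variables $t_1$ and $t_2$ say that a robot has
the first or the second type. The descriptor
\[
  \some t_1\;\wedge\;\some t_2\;\wedge\;\every(t_1\vee t_2)
\]
says that a message addresses both types and no other. With $n$ common
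variables, the predicate of the message may contain $2^n$ assignments.
Nevertheless, three bits suffice to evaluate the descriptor as these assignments
go by: whether one with $t_1$ was seen, whether one with $t_2$ was seen, and
whether all so far had one of the two.

Every descriptor behaves in this way, because a quantifier passes a single
assignment to its operand and so makes inner quantifiers idle. Moreover, no
later step of the automaton returns to an earlier message. We may therefore
produce the assignments one by one and forget each at once. For satisfiability
we guess which of them belong to the predicate. For model checking we ask the
sender's guard.

\section{Automata on infinite words}

A set $S\subseteq Q$ \emph{satisfies} a positive Boolean formula $\theta$ over
$Q$, written $S\models\theta$, if $\theta$ is true when exactly the members of
$S$ are true. The constants $\mathsf{true}$ and $\mathsf{false}$ are allowed in
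$\theta$.

An \emph{alternating B\"uchi automaton} (ABW) has a finite set $Q$ of states, an
initial state, a set $F\subseteq Q$, and a positive Boolean formula
$\delta(q,a)$ over $Q$ for each state $q$ and letter $a$. A \emph{run} on
$a_0a_1\cdots$ is a $Q$-labelled tree whose root, at depth $0$, carries the
initial state. If a node at depth $i$ has label $q$, the set of labels of its
children must satisfy $\delta(q,a_i)$. The word is \emph{accepted} if in some
run every infinite branch has infinitely many labels in $F$.

A \emph{nondeterministic B\"uchi automaton} (NBW) accepts a word if some path
that reads it from an initial state visits accepting states infinitely often.
Its language is nonempty iff some accepting state is reachable from an initial
state and lies on a cycle.

\section{\rcp: messages and systems}

We recall the definitions of~\cite{APP20}. Fix finite sets $V$, $D$ and $\CV$ of
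Boolean \emph{state}, \emph{data} and \emph{common} variables. Fix also a finite
set $\CH$ of channels containing the broadcast channel $\star$, and a finite
nonempty set $K$ of agent identities.

\begin{definition}[Computation]
A \emph{header} is a triple $h=(\ch,\dat,k)\in\CH\times2^D\times K$. An
\emph{observation} is a pair $m=(h,\pi)$, where the \emph{predicate}
$\pi\subseteq2^{\CV}$ is any set of assignments to the common variables. Let $M$
be the set of observations. A \emph{letter} is a pair $a=(s,m)\in2^V\times M$,
and a \emph{computation} is an infinite sequence of letters.
\end{definition}

\begin{definition}[System]\label{def:sys}
A system $\Sys$ partitions $V$ into sets $V_k$, one for each agent $k\in K$.
Agent $k$ has a map $f_k:\CV\to V_k$ and five assertions: an initial condition
$\theta_k(V_k)$, guards $g^s_k(V_k,\CH,D,\CV)$ and $g^r_k(V_k,\CH)$, and send
and receive relations $T^s_k$ and $T^r_k$ over $(V_k,V_k',D,\CH)$.

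For $s\in2^V$ and $h=(\ch,\dat,k)$, put
$\pi(s,h)=\{c: g^s_k(s,\ch,\dat,c)\}$, and let $c_j$ be the assignment
$\cv\mapsto s(f_j(\cv))$. We write $s\xrightarrow{h}s'$ if
$T^s_k(s,s',\dat,\ch)$ holds and each $j\ne k$ meets one of these conditions:
\begin{itemize}
\item $g^r_j(s,\ch)$ and $T^r_j(s,s',\dat,\ch)$ hold, and $c_j\in\pi(s,h)$;
\item $g^r_j(s,\ch)$ fails, and $s,s'$ agree on $V_j$;
\item $\ch=\star$, $c_j\notin\pi(s,h)$, and $s,s'$ agree on $V_j$.
\end{itemize}
The computations of $\Sys$ are the sequences of letters
$(s_i,(h_i,\pi(s_i,h_i)))$ such that $s_0$ satisfies every $\theta_k$ and
$s_i\xrightarrow{h_i}s_{i+1}$ for all $i$.
\end{definition}

In~\cite{APP20}, agents are also assumed always to listen to $\star$ and to be
able to receive on it, and every state is assumed to have a successor. Our upper
bounds do not use these assumptions, and the systems in our lower bounds meet
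them.

\section{\ltol: translation and complexity}

Formulas $\varphi$ and \emph{observation descriptors} $O$ are given by the
following grammar~\cite{APP20}, where $v\in V$, $\cv\in\CV$, $\ch\in\CH$,
$k\in K$ and $d\in D$:
\begin{align*}
\varphi &::= v\mid\neg v\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid
  \varphi\U\varphi\mid\varphi\R\varphi\mid\langle O\rangle\varphi\mid[O]\varphi,\\
O &::= \cv\mid\neg\cv\mid\ch\mid\neg\ch\mid k\mid\neg k\mid d\mid\neg d\mid
  \some O\mid\every O\mid O\vee O\mid O\wedge O.
\end{align*}
The literals on $\ch$, $k$ and $d$ test the channel, sender and data of the
header. The connectives $\vee$ and $\wedge$ have their usual meaning. The
remaining descriptors are interpreted on $m=(h,\pi)$ as follows:
\[
\begin{array}{lcl}
m\models\cv &\text{iff}& \text{every } c\in\pi \text{ makes $\cv$ true},\\
m\models\neg\cv &\text{iff}& \text{some } c\in\pi \text{ makes $\cv$ false},\\
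m\models\every O &\text{iff}& (h,\{c\})\models O \text{ for every } c\in\pi,\\
m\models\some O &\text{iff}& (h,\{c\})\models O \text{ for some } c\in\pi.
\end{array}
\]
Let $\rho=a_0a_1\cdots$ be a computation, with $a_i=(s_i,m_i)$. At position $i$,
the literals $v$ and $\neg v$ are evaluated in $s_i$, the connectives are as
usual, and:
\begin{itemize}
\item $\langle O\rangle\alpha$ holds iff $m_i\models O$ and $\alpha$ holds at $i+1$;
\item $[O]\alpha$ holds iff $m_i\not\models O$ or $\alpha$ holds at $i+1$;
\item the \emph{until} $\alpha\U\beta$ holds iff, for some $j\ge i$, $\beta$
  holds at $j$ and $\alpha$ holds throughout $[i,j)$;
\item the \emph{release} $\alpha\R\beta$ holds iff, for every $j\ge i$, $\beta$
  holds at $j$ or $\alpha$ holds somewhere in $[i,j)$.
\end{itemize}
We write $\rho\models\varphi$ if $\varphi$ holds at position $0$, and
$\Sys\models\varphi$ if $\rho\models\varphi$ for every computation $\rho$ of
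$\Sys$. Exchanging $v$ with $\neg v$, $\vee$ with $\wedge$, $\U$ with $\R$, and
$\langle O\rangle$ with $[O]$, while leaving the descriptors untouched, gives a
formula $\overline\varphi$ that expresses the negation of $\varphi$.

\begin{theorem}\label{thm:main}
Each \ltol{} formula $\varphi$ has an ABW $A_\varphi$ over $2^V\times M$, with
at most $|\varphi|$ states, that accepts a computation $\rho$ iff
$\rho\models\varphi$.
\end{theorem}

\begin{proof}
Let $Q$ be the set of subformulas of $\varphi$; descriptors do not count as
subformulas. The initial state is $\varphi$, and $F$ is the set of releases in
$Q$. Write $\tv{\cdot}$ for the truth value of a statement. For $a=(s,m)$,
define
\begin{align*}
\delta(v,a)&=\tv{v\in s}, &
\delta(\neg v,a)&=\tv{v\notin s},\\
\delta(\alpha\vee\beta,a)&=\delta(\alpha,a)\vee\delta(\beta,a), &
\delta(\alpha\wedge\beta,a)&=\delta(\alpha,a)\wedge\delta(\beta,a),\\
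\delta(\langle O\rangle\alpha,a)&=\tv{m\models O}\wedge\alpha, &
\delta([O]\alpha,a)&=\tv{m\not\models O}\vee\alpha,\\
\delta(\alpha\U\beta,a)&=\delta(\beta,a)\vee
   \bigl(\delta(\alpha,a)\wedge(\alpha\U\beta)\bigr), &
\delta(\alpha\R\beta,a)&=\delta(\beta,a)\wedge
   \bigl(\delta(\alpha,a)\vee(\alpha\R\beta)\bigr).
\end{align*}
The states occurring in $\delta(\psi,a)$ are subformulas of $\psi$, and $\psi$
itself occurs only if it is an until or a release.

Fix $\rho=a_0a_1\cdots$, and let $T_i$ be the set of members of $Q$ that hold at
position $i$. Then
\begin{equation}\label{eq:step}
  \psi\in T_i\quad\text{iff}\quad T_{i+1}\models\delta(\psi,a_i).
\end{equation}
This follows by induction on $\psi$. The first six clauses of $\delta$ restate
the semantics, and the last two restate it with the case $j=i$ separated from
$j>i$.

Call a pair $(S,S')$ of subsets of $Q$ a \emph{move} on $a$ if
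$S'\models\delta(\psi,a)$ for all $\psi\in S$. The move \emph{settles} an until
$\alpha\U\beta\in Q$ if $\alpha\U\beta\notin S$ or $S'\models\delta(\beta,a)$. A
\emph{certificate} for $\rho$ is a sequence $S_0,S_1,\dots$ such that
$\varphi\in S_0$, each $(S_i,S_{i+1})$ is a move on $a_i$, and each until in $Q$
is settled infinitely often. We show that the following are equivalent:
\begin{center}
(i) $\rho\models\varphi$;\qquad
(ii) $\rho$ has a certificate;\qquad
(iii) $A_\varphi$ accepts $\rho$.
\end{center}

\emph{(i) implies (ii).} Take $S_i=T_i$. By~\eqref{eq:step}, consecutive sets
form moves. If $\alpha\U\beta\notin T_i$, then move $i$ settles this until.
Otherwise $\beta\in T_j$ for some $j\ge i$, and move $j$ settles it
by~\eqref{eq:step}.

\emph{(ii) implies (iii).} We grow a run from a root labelled $\varphi$, keeping
the labels at depth $i$ in $S_i$. Consider a node at depth $i$ with label
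$\psi$. Put $\chi=\beta$ if $\psi=\alpha\U\beta$ and move $i$ settles $\psi$,
and put $\chi=\psi$ otherwise. In both cases $S_{i+1}\models\delta(\chi,a_i)$.
Give the node one child for each member of $S_{i+1}$ that occurs in
$\delta(\chi,a_i)$. These children satisfy $\delta(\chi,a_i)$, and hence
$\delta(\psi,a_i)$.

Along an infinite branch each label is a subformula of the previous one, so the
labels are eventually equal to a single $\psi$, which is an until or a release.
It is not an until, because each of the infinitely many moves that settle it
would force a shorter label. So $\psi\in F$, and the run is accepting.

\emph{(iii) implies (i).} In an accepting run, call a node at depth $j$
\emph{false} if its label is not in $T_j$. We use the following fact.
\begin{itemize}
\item[$(*)$] If $\chi\notin T_j$ and the children of a node at depth $j$ satisfy
$\delta(\chi,a_j)$, then one of them is false and is labelled by a subformula of
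$\chi$.
\end{itemize}
Indeed, otherwise all their labels that occur in $\delta(\chi,a_j)$ lie in
$T_{j+1}$. Since the formula is positive, $T_{j+1}\models\delta(\chi,a_j)$,
contrary to~\eqref{eq:step}.

Suppose there is a false node. Choose one whose label $\psi$ is as short as
possible, and let $i$ be its depth. By $(*)$ and minimality, every false node
labelled $\psi$ has a false child labelled $\psi$. Thus some infinite branch is
labelled $\psi$ from depth $i$ on, and acceptance gives $\psi=\alpha\R\beta$. As
$\psi\notin T_i$, we have $\beta\notin T_j$ for some $j\ge i$. The children of
the node at depth $j$ on this branch satisfy $\delta(\psi,a_j)$, and hence
$\delta(\beta,a_j)$. Now $(*)$ gives a false node labelled by a subformula of
$\beta$, contradicting minimality. So no node is false, and in particular
$\varphi\in T_0$.
\end{proof}

Each formula $\delta(\psi,a)$ has size $O(|\varphi|)$. The equivalence of (i)
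and (ii) also gives a nondeterministic automaton.

\begin{corollary}\label{cor:nbw}
Each \ltol{} formula $\varphi$ has an NBW $B_\varphi$ over $2^V\times M$, with
at most $4^{|\varphi|}$ states, that accepts $\rho$ iff $\rho\models\varphi$.
\end{corollary}

\begin{proof}
A state is a pair $(S,P)$, where $S\subseteq Q$ and $P\subseteq Q$ is a set of
untils waiting to be settled. It is accepting if $P=\emptyset$, and initial if
moreover $\varphi\in S$. On a letter $a$, the automaton chooses a move $(S,S')$
on $a$. It refills $P$ with all the untils if $P$ is empty, and then deletes
from $P$ those that the move settles. The set $P$ is empty infinitely often iff
every until is settled infinitely often. So the accepting runs are exactly the
certificates, annotated with $P$.
\end{proof}

We turn to the decision problems. An input consists of $\varphi$, the lists $V$,
$D$ and $\CV$, the numbers $|\CH|$ and $|K|$ in binary, and, for model checking,
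$\Sys$. Channels and identities are written in binary, and assertions are
propositional formulas. Let $N$ be the length of the input. A system state, a
header, an assignment to $\CV$ and a state of $B_\varphi$ each fit in $O(N)$
bits. A predicate need not fit, and the next lemma shows that it does not have
to.

\begin{lemma}[One pass]\label{lem:pass}
Given a header $h$, and given the members of $\pi$ one at a time, the truth
values on $(h,\pi)$ of all descriptors in $\varphi$ can be computed in space
$O(N)$.
\end{lemma}

\begin{proof}
Let $O(h,c)$ denote the truth value of a descriptor $O$ on $(h,\{c\})$.
Quantifiers have no effect on a singleton, so we can compute this value by
erasing them and evaluating a propositional formula. By the semantics,
\[
\tv{(h,\pi)\models E}=
\begin{cases}
\bigwedge_{c\in\pi}E(h,c)&\text{if $E$ has the form $\cv$ or $\every O$},\\[2pt]
\bigvee_{c\in\pi}E(h,c)&\text{if $E$ has the form $\neg\cv$ or $\some O$}.
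\end{cases}
\]
For each such $E$ occurring in $\varphi$, keep one bit for the running
conjunction or disjunction, initially $\mathsf{true}$ or $\mathsf{false}$
respectively. Every descriptor is built with $\vee$ and $\wedge$ from these $E$
and from literals on $h$, so the final bits determine its value.
\end{proof}

We use Savitch's theorem~\cite{Sav70}: a problem decidable in nondeterministic
space $O(N)$ is decidable in deterministic space $O(N^2)$. For the lower bounds
we use that satisfiability of \ltl{} with next and until is
\pspace-hard~\cite{SC85}, even over a single proposition~\cite{DS02}.

\begin{theorem}\label{thm:sat}
\ltol{} satisfiability is decidable in space $O(N^2)$ and is \pspace-complete.
\end{theorem}

\begin{proof}
We guess a path of $B_\varphi$ from an initial state to an accepting state, and
then a nonempty path from that state back to itself. We store only the current
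state and the accepting state.

To take a transition from $(S,P)$, guess $s$, $h$ and $S'$. Run through all
$c\in2^{\CV}$ with a binary counter, guess for each whether $c\in\pi$, and pass
the chosen ones to Lemma~\ref{lem:pass}. Every letter $a=(s,(h,\pi))$ can arise
in this way, and we now know the values of all descriptors on it. From these,
evaluate $\delta(\psi,a)$ under $S'$ for every $\psi\in Q$, bottom-up, with one
bit per subformula. These bits tell whether $(S,S')$ is a move on $a$ and which
untils it settles. Reject if it is not a move; otherwise they give the next
state. The search uses nondeterministic space $O(N)$, and Savitch's theorem
applies.

For hardness, put an \ltl{} formula in positive normal form and replace each
next operator by $\langle\star\vee\neg\star\rangle$. This preserves
satisfiability.
\end{proof}

\begin{theorem}\label{thm:mc}
For systems given by propositional assertions, whether $\Sys\models\varphi$ is
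decidable in space $O(N^2)$. The problem is \pspace-complete, and is already
\pspace-hard for a fixed system, and also for a fixed formula.
\end{theorem}

\begin{proof}
We have $\Sys\not\models\varphi$ iff $B_{\overline\varphi}$ accepts a
computation of $\Sys$. Run the previous search on pairs of a system state $s$
and a state of $B_{\overline\varphi}$, starting with an $s$ that satisfies every
$\theta_k$. In a transition, use the stored $s$, guess $h$ and its successor
$s'$, and check $s\xrightarrow{h}s'$. Instead of guessing whether $c\in\pi$,
evaluate $g^s_k(s,\ch,\dat,c)$. The check $s\xrightarrow{h}s'$ also needs only
evaluations of assertions, since each test $c_j\in\pi(s,h)$ in
Definition~\ref{def:sys} is one evaluation of this guard. The space is again
$O(N)$. Apply Savitch's theorem and negate the answer.

For hardness, take $D=\CV=\emptyset$, $\CH=\{\star\}$ and a single agent. If the
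agent has one variable and all its assertions are $\mathsf{true}$, it produces
every sequence of values. An \ltl{} formula over that variable, translated to
$\varphi$ as above, is then unsatisfiable iff $\Sys\models\overline\varphi$.

For a fixed formula, let the agent's variables encode a configuration of a
deterministic polynomial-space machine for a \pspace-complete language, with a
bit $v$ that signals acceptance. Let $\theta_k$ describe the initial
configuration on a given input. Let $T^s_k$ give each next bit by the usual
propositional formula, with halting configurations repeated, and let the other
assertions be $\mathsf{true}$. The input is rejected iff
$\Sys\models(v\wedge\neg v)\R\neg v$. Both reductions suffice because \pspace{}
is closed under complement.
\end{proof}

\section{Concluding Remarks}\label{sec:conc}

We proved the automata translation of~\cite{APP20} and obtained from the same
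transition function the \pspace{} bounds of~\cite{AP21}, which contain the
bounds of~\cite{APP20}. The size of the alphabet is no obstacle, because an
automaton state needs only a few bits of each letter and these can be collected
in one pass.

\smallskip\noindent\textbf{Related works.}
The closest work is~\cite{AP21}, where \pspace{} membership with respect to the
common variables was first established. Its approach includes showing that
realisability of a letter is \textsc{np}-complete. That is additional
information, which we neither need nor reprove. The tool R-CHECK~\cite{AADP23}
supports \ltol{} by an encoding into \ltl{} with extra variables for
observations. Automata over symbolic alphabets are developed in general by
Veanes et al.~\cite{VBES23}.

The function $\delta$ is that of~\cite{APP20}, with their auxiliary evaluation
function replaced by the semantics of descriptors. It goes back to Muller,
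Saoudi and Schupp~\cite{MSS88} and Vardi~\cite{Var96}. Sulzmann and
Thiemann~\cite{ST17} prove the \ltl{} version correct through linear factors.
Our certificates are a variant of the tableau runs of Vardi and
Wolper~\cite{VW86}, with acceptance on transitions as in Gastin and
Oddoux~\cite{GO01}; see also Hammer, Knapp and Merz~\cite{HKM05}. Following
false nodes down a run is the familiar game argument for alternating automata.
The set $P$ is a simple form of the breakpoint idea of~\cite{MH84}, and the
search for a reachable cycle is standard~\cite{SC85,VW86}. We claim none of
these ideas as new. Our contribution is their arrangement into one short cycle
of implications, and the use of Lemma~\ref{lem:pass} to reach polynomial space
over the original alphabet.

\smallskip\noindent\textbf{Future works.}
Our procedure enumerates all assignments to the common variables at every step,
so it is a complexity argument and not a practical algorithm. Since it uses
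descriptors only through Lemma~\ref{lem:pass}, it would be natural to look for
richer descriptors that can still be evaluated in one pass, such as bounds on
the number of assignments that a message addresses.

\end{document}
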